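\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Detecting the atoms of the base measure]{Detecting the atoms of the base measure from the clustering of a species sampling sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The atoms of the base measure $H$ of a species sampling sequence merge some of its clusters. We ask how much of $H$ can be detected from one realization of the induced partition of $\N$, when the weights are of Gibbs type with discount $0\le\sigma<1$. If $H$ has a diffuse part and atoms $\bar a_1\ge\bar a_2\ge\cdots$, the law of the partition is equivalent to a Gibbs-type law when $\sum_i i\,\bar a_i<\infty$, and singular to all such laws otherwise. If $H$ is purely atomic with infinitely many atoms, it is always singular to them. For two base measures we prove a dichotomy of Kakutani type, decided by an explicit Hellinger integral. It covers all base measures with a diffuse part, and the purely atomic ones whose atoms have a regularly varying counting function of index in $(0,1)$.
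\end{abstract}

\maketitle

\section{Introduction}

The Dirichlet process, the Pitman--Yor process and the other Gibbs-type priors are random probabilities
\begin{equation}\label{P}
P=\sum_{j\ge1}p_j\delta_{Z_j},
\end{equation}
with locations $Z_j$ drawn from a \emph{base measure} $H$, independently of each other and of the weights. The ties in an infinite sample from $P$ define a random partition $\tilde\Pi$ of $\N$. For diffuse $H$ this is the Gibbs-type partition $\Pi$ determined by the weights. In general
\begin{equation}\label{H}
H=\sum_i\bar a_i\delta_{\bar x_i}+(1-a)H^c,\qquad \bar a_1\ge\bar a_2\ge\cdots,\quad a=\sum_i\bar a_i,
\end{equation}
with $H^c$ diffuse, and the blocks of $\Pi$ that receive the same atom are merged in $\tilde\Pi$.

Base measures with atoms occur in spike and slab priors \citep{Canale} and in hierarchical priors \citep{CLOP,BCR}. For general $H$, \citet{BL} computed the law of the restriction $\tilde\Pi_n$ of $\tilde\Pi$ to $\{1,\dots,n\}$ and proved strong laws for its block counts. When $a<1$ their limits depend on $H$ only through a factor $1-a$, so that they are the limits of another Gibbs-type partition. Fluctuations and large deviations of the number of blocks in hierarchical models are studied by \citet{FFP}.

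One may wonder whether a finer statistic would reveal what the block counts miss. This is a question of absolute continuity. Two laws for $\tilde\Pi$ can be told apart from $\tilde\Pi_n$, with error probabilities tending to zero, exactly when they are singular. If they are equivalent, they have the same almost sure properties. For diffuse $H$ the situation is classical: Ewens laws with different parameters are singular \citep{KH}, while Pitman--Yor laws with the same discount $\sigma>0$ are equivalent \citep{PY}. We know of no such comparison for base measures with atoms.

In this paper we represent the frequencies of $\tilde\Pi$, up to equivalence, by a Poisson process with one extra point for each atom, Proposition \ref{rep}. We show that a Hellinger integral decides whether two base measures give equivalent or singular partitions, Theorem \ref{main}. The answer can change at any prescribed value of $\sigma\in(0,1)$, Proposition \ref{phase}. Finally, Theorem \ref{gibbs} compares $\tilde\Pi$ with the whole Gibbs class. Provided that $\tilde\Pi$ has infinitely many blocks, its law is equivalent to a Gibbs-type law if
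\[
a<1\qquad\text{and}\qquad\sum_i i\,\bar a_i<\infty,
\]
and is singular to all of them otherwise. This condition does not involve the weights in \eqref{P}. Theorem \ref{gibbs} needs no regularity of $H$. The equivalence half of Theorem \ref{main} assumes regular variation when $a=1$, and we do not classify the remaining purely atomic pairs.

The model for these statements is the theorem of \citet{Kakutani} and its version for Poisson processes \citep{Takahashi,Leskela}. Neither applies directly, since the extra points are unlabelled and do not form a Poisson process. The closest work we know concerns the insertion or deletion of finitely many points \citep{HS,PS} and the comparison of an unlabelled independent sample with an i.i.d.\ one \citep{HN}. For $a<1$ we use a Poisson analogue of a determinant bound of the last authors. For $a=1$ we use instead the constraints that symmetry puts on the Hoeffding decomposition of a statistic.

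\section{Gibbs-type sequences with general base measure}

We write $\approx$ for equivalence (mutual absolute continuity) and $\perp$ for singularity, of laws or of the random elements having these laws. The ranked frequencies of an exchangeable partition are a function of it, and given the frequencies the partition follows a fixed paintbox law \citep[Chapter 2]{Pit06}. Hence $\approx$ and $\perp$ can be checked on the frequencies. Other standard facts are gathered in the Appendix.

Put $\rho_0(x)=x^{-1}e^{-x}$ and $\rho_\sigma(x)=\sigma x^{-1-\sigma}/\Gamma(1-\sigma)$ for $0<\sigma<1$. For $s>0$, let $\G_{\sigma,s}$ be the law of the partition whose frequencies are the points of a Poisson process of intensity $s\rho_\sigma$, conditioned to have sum $1$. The Gibbs-type partitions with infinitely many blocks of positive frequency are the mixtures $\int\G_{\sigma,s}\,\gamma(ds)$, where $0\le\sigma<1$ and $\gamma$ is a probability on $(0,\infty)$. The variable $s$ is the asymptotic diversity.

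Let $\mu=sH$. We denote by $\Q_{\sigma,\mu}$ the law of $\tilde\Pi$ when $\Pi$ has law $\G_{\sigma,s}$ and the base measure is $H$. It depends on $\mu$ only through
\[
c=s(1-a)\qquad\text{and}\qquad\lambda_i=s\bar a_i ,
\]
and it equals $\G_{\sigma,s}$ if $H$ is diffuse. For a general mixing law $\gamma$, the law of $\tilde\Pi$ is
\[
\Q_{\sigma,\gamma,H}=\int\Q_{\sigma,sH}\,\gamma(ds).
\]
Primes always refer to a second model, and derivatives are denoted by dots.

Let $M=M_\sigma$ be a Mittag-Leffler variable, that is
\begin{equation}\label{mellin}
\E M^w=\frac{\Gamma(1+w)}{\Gamma(1+\sigma w)},\qquad \Re w>-1,
\end{equation}
and let $g=g_\sigma$ be its density. For $\sigma=0$ this is $e^{-t}$. Define the point process
\[
\zeta_\mu=\eta+\sum_i\delta_{X_i},
\]
where $\eta$ is a Poisson process on $(0,\infty)$ of rate $cg(0)$, the point $X_i$ has the density $h_i(t)=\lambda_ig(\lambda_it)$ of $M/\lambda_i$, and all are independent. Its intensity is the bounded function
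\[
F(t)=F_\mu(t)=c\,g(0)+\sum_i\lambda_i\,g(\lambda_it),
\]
and independence gives
\begin{equation}\label{var}
\Var\int\phi\,d\zeta_\mu\le\int\phi^2F.
\end{equation}
We set $\zeta_\mu^\circ=\zeta_\mu$ if $c>0$, and $\zeta_\mu^\circ=\zeta_\mu-\delta_{X_1}$ if $c=0$.

Let $\varphi_0(x)=-\log x$ and $\varphi_\sigma(x)=x^{-\sigma}$ for $\sigma>0$. We encode the frequencies $\tilde p_j$ of $\tilde\Pi$ as $\tilde\zeta=\sum_j\delta_{\varphi_\sigma(\tilde p_j)}$. A \emph{tail event} is a measurable set of locally finite configurations on $[0,\infty)$ that is invariant under adding or deleting finitely many points.

\begin{proposition}\label{rep}
Let $0\le\sigma<1$.
\begin{itemize}
\item[(i)] A tail event that is almost sure for $\zeta_\mu$ is almost sure for $\tilde\zeta$ under $\Q_{\sigma,\mu}$.
\item[(ii)] If $\zeta^\circ_\mu\approx\zeta^\circ_{\mu'}$, then $\Q_{\sigma,\mu}\approx\Q_{\sigma,\mu'}$.
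\end{itemize}
\end{proposition}

\begin{proof}
Let $J$ be a Poisson process of intensity $s\rho_\sigma$, with sum $T$, and give its points i.i.d.\ marks from $H$. Adding up the points with equal marks yields a Poisson process of intensity $c\rho_\sigma$ together with independent points $Y_i$, one for each atom. Call this configuration $\omega$, leaving out $Y_1$ if $c=0$, and let $|\omega|$ be its sum. We claim that under $\Q_{\sigma,\mu}$
\begin{equation}\label{fill}
\sum_j\delta_{\tilde p_j}\ \approx\ \big(\omega+\delta_{1-|\omega|}\ \text{ conditioned on }|\omega|<1\big).
\end{equation}

Pick one of the frequencies of $\Pi$ by size-biased sampling. By (A2) in the Appendix, the other frequencies and the picked one are jointly equivalent to $(J,1-T)$ conditioned on $T<1$. Consider the event that the mark of the picked frequency is not an atom of $H$, if $c>0$, or is $\bar x_1$, if $c=0$. Given all the marked frequencies, this event has a.s.\ positive probability. Conditioning on it therefore leaves the null sets of $(\tilde p_j)$ unchanged. On this event the merged configuration is $\omega+\delta_{1-|\omega|}$. Since $\P\{T<1\mid\omega\}>0$ exactly when $|\omega|<1$, \eqref{fill} follows.

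If $\sigma>0$, then $\varphi_\sigma(\omega)$ has the law of $\zeta_\mu^\circ$ by the scaling of stable laws, and \eqref{fill} gives (i) and (ii).

Let $\sigma=0$, so that $Y_i$ is Gamma$(\lambda_i)$. The Poisson part of $\varphi_0(\omega)$ has intensity $c\exp(-e^{-t})$, which differs from $c\mathbf 1\{t>0\}$ by an integrable function. The density $\lambda_ie^{-\lambda_it}\exp(-e^{-t})/\Gamma(1+\lambda_i)$ of $\varphi_0(Y_i)$ is within $O(\lambda_i)$ of $h_i$ in $L^1(\mathbb R)$. By the Borel--Cantelli lemma, $\varphi_0(\omega)$ and $\zeta^\circ_\mu$ can be coupled to differ in finitely many points. This gives (i).

For (ii), replace each point $t$ of $\zeta^\circ_\mu$ by $E_te^{-t}$, with independent standard exponentials $E_t$, as in the series of \citet{Bondesson}. This turns $\eta$ into a Poisson process of intensity $c\rho_0$. As $e^{-X_i}$ is Beta$(\lambda_i,1)$, the point $X_i$ would turn into a copy of $Y_i$ if its multiplier were Gamma$(1+\lambda_i)$. The squared Hellinger distance between Gamma$(1+\lambda_i)$ and Gamma$(1)$ is $O(\lambda_i^2)$. By Kakutani's theorem, $\omega$ is thus equivalent to the image of $\zeta_\mu^\circ$ under a kernel that does not depend on $\mu$. Now (ii) follows from \eqref{fill}.
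\end{proof}

Write $N(t)$ for the number of points of a configuration in $[0,t]$, and $\Lambda_\mu(t)=\int_0^tF_\mu$. Note that $\Lambda_{sH}(t)=\Lambda_H(st)$ and that $F_\mu(t)\to cg(0)$ as $t\to\infty$.

\begin{corollary}\label{lln}
If $\Lambda_\mu(t)\to\infty$, then $N(t)\sim\Lambda_\mu(t)$ a.s., both for $\zeta_\mu$ and for $\tilde\zeta$ under $\Q_{\sigma,\mu}$.
\end{corollary}

\begin{proof}
For $\zeta_\mu$, apply \eqref{var} and Chebyshev's inequality at the times where $\Lambda_\mu=k^2$, and use monotonicity in between. The conclusion is a tail event.
\end{proof}

\section{Partitions induced by two base measures}

The comparison of $\Q_{\sigma,\mu}$ and $\Q_{\sigma,\mu'}$ is governed by
\[
D=D_\sigma(\mu,\mu')=\int_0^\infty\Big(\sqrt{F_\mu(t)}-\sqrt{F_{\mu'}(t)}\Big)^2dt .
\]
Since $\int h_i=1$, the finiteness of $D$ is not affected by changing or deleting finitely many atoms. Singularity is detected by linear statistics.

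\begin{lemma}\label{sing}
If $D_\sigma(\mu,\mu')=\infty$, then $\Q_{\sigma,\mu}\perp\Q_{\sigma,\mu'}$.
\end{lemma}

\begin{proof}
As $F$ and $F'$ are bounded, there are bounded intervals $B_k\subset(k,\infty)$ with $b_k:=\int_{B_k}(F-F')^2/(F+F')\ge2^k$. Put $\phi_k=b_k^{-1}\mathbf 1_{B_k}(F-F')/(F+F')$. The statistic $\int\phi_k\,d\zeta-\int\phi_kF'$ has mean $1$ for $\zeta=\zeta_\mu$ and mean $0$ for $\zeta=\zeta_{\mu'}$. By \eqref{var} its variance is at most $2^{-k}$ in both cases, so it converges a.s.\ to $1$ and to $0$ respectively. These are disjoint tail events, and Proposition \ref{rep}(i) applies.
\end{proof}

\subsection{Base measures with a diffuse part}
A Poisson background hides the fact that each atom contributes exactly one point.

\begin{proposition}\label{poisson}
If $c>0$, then $\zeta_\mu$ is equivalent to the Poisson process $\pi$ of intensity $F_\mu$.
\end{proposition}

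\begin{proof}
Let $\zeta^n$ be obtained from $\zeta_\mu$ by replacing the points $X_i$, $i\le n$, with an independent Poisson process of intensity $\sum_{i\le n}h_i$. By the Mecke formula, $\eta+\delta_{X_i}$ has the a.s.\ positive density $(cg(0))^{-1}\int h_i\,d\eta$ with respect to $\eta$. Equivalence is preserved by independent superposition and by mixing. So adding to $\eta$ a fixed or a Poisson number of such points does not change its null sets, and $\zeta^n\approx\zeta_\mu$ for all $n$.

Next,
\[
\tau_n:=\sum_{i>n}\int\frac{h_i^2}{F}\le\frac{\int g^2}{cg(0)}\sum_{i>n}\lambda_i\longrightarrow0 .
\]
Fix $n$ with $\tau_n<1$ and disjoint bounded intervals $B_1,\dots,B_d$, and put $m_j=\int_{B_j}F$. The counts of $\zeta^n$ in these intervals have the entire generating function
\[
G(1+w)=e^{\sum_jm_jw_j}\prod_{i>n}(1+\ell_i(w))e^{-\ell_i(w)},\qquad \ell_i(w)=\sum_jw_j\int_{B_j}h_i .
\]
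Let $L$ be their likelihood ratio with respect to the counts of $\pi$. Take independent standard complex normals $U_j$ and set $w_j=U_j/\sqrt{m_j}$. The monomials $U_j^k$ are orthogonal with squared norm $k!$, which gives the first equality below. The second comes from translating $U_j$ by $\sqrt{m_j}$:
\[
\E_\pi L^2=e^{\sum_jm_j}\,\E|G(w)|^2=\E\prod_{i>n}|1+\ell_i(w)|^2e^{-2\Re\ell_i(w)} .
\]
Since $|1+z|^2\le e^{2\Re z+|z|^2}$, this is at most $\E\exp\sum_{i>n}|\ell_i(w)|^2=1/\det(I-\Sigma)$, where $\Sigma$ is the matrix of the quadratic form in $U$. It is positive semidefinite, with trace $\sum_{i>n}\sum_j(\int_{B_j}h_i)^2/m_j\le\tau_n$. Hence $\E_\pi L^2\le(1-\tau_n)^{-1}$.

Refining the intervals, martingale convergence shows that $\zeta^n$ has a density with respect to $\pi$ obeying the same bound. Thus $\zeta_\mu\ll\pi$, and $\zeta^n\to\pi$ in total variation. A null set for $\zeta_\mu$ is null for every $\zeta^n$, and therefore for $\pi$.
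\end{proof}

\subsection{Purely atomic base measures}
Let $\alpha(x)=\#\{i:\lambda_i\ge1/x\}$. Throughout this subsection we assume:
\begin{equation}\label{RV}
\begin{gathered}
c=c'=0,\qquad D<\infty,\\
\alpha,\alpha'\text{ are regularly varying with indices }\beta,\beta'\in(0,1).
\end{gathered}
\end{equation}
The constants in $\lesssim$, and those denoted by $C$, depend only on $\sigma,\mu,\mu'$. Put
\[
\eps_i=|\log(\lambda_i/\lambda_i')|,\qquad I_k=\{i:2^{-k-1}<\lambda_i\le2^{-k}\},\qquad n_k=\#I_k .
\]
Then $n_k\sim(2^\beta-1)\alpha(2^k)$. We first need a Tauberian remainder estimate, obtained by the usual smoothing method \citep[Chapter VII]{Korevaar}.

\begin{lemma}\label{tauber}
Under \eqref{RV}, $\eps_i\to0$ and $\theta_k^2:=n_k^{-1}\sum_{i\in I_k}\eps_i^2=O(k^{-6/5})$.
\end{lemma}

\begin{proof}
By Potter's bounds and dominated convergence, $\Lambda_\mu(t)=\E\alpha(t/M)\sim\alpha(t)\E M^{-\beta}$. By the Cauchy--Schwarz inequality,
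\begin{equation}\label{CS}
\int_0^t|F-F'|\le\big(2D\,(\Lambda_\mu(t)+\Lambda_{\mu'}(t))\big)^{1/2}.
\end{equation}
Hence $\Lambda_\mu\sim\Lambda_{\mu'}$. It follows that $\beta=\beta'$ and $\alpha\sim\alpha'$, and by inversion that $\eps_i\to0$.

Fix $\beta/2<b_1<\beta<b_2<1$. By \eqref{CS}, $\int_0^\infty t^{-w}(F-F')\,dt$ is analytic and bounded in the strip $b_1\le\Re w\le b_2$. For $\Re w>\beta$ it equals $\Delta(w)\E M^{-w}$, where $\Delta(w)=\sum_i(\lambda_i^w-(\lambda_i')^w)$. By \eqref{mellin} and Stirling's formula, $\Delta$ extends to the strip with $|\Delta(w)|\lesssim e^{2|\Im w|}$.

Let $\kappa$ be the probability density proportional to the square of the real function with Fourier transform $e^{-y^4}$. It decays faster than any exponential, and
\[
K(w):=\int e^{-wv}\kappa(v)\,dv=C\int e^{-v^4-(v+\ii w)^4}dv
\]
satisfies $|K(w)|\lesssim e^{-|\Im w|^4/C}$ for $|\Re w|\le1$. Put $\kappa_u(v)=\kappa(v/u)/u$ for $0<u\le1$, and $A(x)=\alpha(e^x)$. Laplace inversion on $\Re w=b_2$, followed by a shift of the line to $\Re w=b_1$, gives
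\[
|(A-A')*\kappa_u(x)|=\Big|\frac1{2\pi}\int_{\Re w=b_1}\Delta(w)K(uw)e^{wx}\frac{dw}{w}\Big|\lesssim\exp(b_1x+Cu^{-4/3}).
\]
For large $x$ choose $u=x^{-2/3}$ and $r=x^{-3/5}$. The right side is then $O(x^{-2}A(x))$. Moreover $A(x+v)+A'(x+v)\lesssim A(x)e^{|v|}$ and $\int_{|v|>r}e^{|v|}\kappa_u(v)\,dv=O(x^{-2})$. As $A$ and $A'$ are monotone,
\[
A(x-r)\le A'(x+r)+O(x^{-2}A(x)),
\]
and the same holds with $A$ and $A'$ exchanged.

Consequently, the interval $[x-r,x+r]$ lies strictly between $-\log\lambda_i$ and $-\log\lambda_i'$ for only $O(x^{-2}A(x))$ indices $i$. If $i\in I_k$ and $\eps_i>Ck^{-3/5}$ with $C$ large, this happens for one of the $O(k^{3/5})$ multiples $x$ of $k^{-3/5}$ in $[(k-1)\log2,(k+2)\log2]$. Such indices thus form a fraction $O(k^{-7/5})$ of $I_k$. Since $(\eps_i)$ is bounded, the lemma follows.
\end{proof}

Kakutani's theorem for the labelled points would require $\sum_i\eps_i^2=\sum_kn_k\theta_k^2<\infty$. The next proof shows that, once the labels are erased, $\sum_k\theta_k^2<\infty$ and $D<\infty$ are enough.

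\begin{proposition}\label{atomic}
Under \eqref{RV}, $\zeta_\mu\approx\zeta_{\mu'}$.
\end{proposition}

\begin{proof}
Changing finitely many $\lambda_i$ and rescaling both sequences, we may assume that $\lambda_1\le1$ and $n_k\ge1$ for all $k\ge0$. Since $n_{k+1}/n_k\to2^\beta\in(1,2)$, there is $q<1$ such that
\begin{equation}\label{geom}
n_l/n_k\lesssim q^{k-l},\qquad 2^{l-k}n_k/n_l\lesssim q^{k-l}\qquad(0\le l\le k).
\end{equation}
For $z\in[0,1]$, let $P_z$ be the law of $\sum_i\delta_{X_i}$ when the $X_i$ are independent with densities $f_i=h_i+zd_i$, where $d_i=h_i'-h_i$. We show that $z\mapsto P_z$ is continuous in total variation. By Lemma \ref{zeroone}, two laws $P_z$ that are not singular are equivalent, so this implies $P_0\approx P_1$.

Let $W_0=(0,1]$ and $W_l=(2^{l-1},2^l]$ for $l\ge1$, and write $\av{\cdot}_l$ for the mean over $W_l$. For $i\in I_k$, property (A3) and the boundedness of $(\eps_i)$ give
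\begin{equation}\label{dens}
f_i\lesssim\frac{2^{-k}}{1+2^{-k}t},\qquad f_i\gtrsim2^{-k}\ \text{on }(0,2^k],\qquad\int_{W_l}\frac{d_i^2}{f_i}\lesssim\frac{\eps_i^2\,2^{-|k-l|}}{z(1-z)} .
\end{equation}
For the last bound, use $z(1-z)d_i^2/f_i\le2(\sqrt{h_i}-\sqrt{h_i'})^2$ and differentiate $\sqrt{\lambda g(\lambda t)}$ in $\log\lambda$.

\smallskip
\emph{Step 1: symmetry.} Let $\Phi$ be a function of the points in a bounded interval $[0,t_0]$, with $|\Phi|\le1$. Its first Hoeffding components under $P_z$ are
\begin{align*}
\phi_i(x)&=\E[\Phi\mid X_i=x]-\E\Phi,\\
\phi_{ij}(x,y)&=\E[\Phi\mid X_i=x,X_j=y]-\phi_i(x)-\phi_j(y)-\E\Phi ,
\end{align*}
defined for all $x,y$ by substitution. They are orthogonal, so
\[
\sum_i\E\phi_i(X_i)^2+\sum_{i<j}\E\phi_{ij}(X_i,X_j)^2\le1 .
\]
Each $\phi_i$ is constant on $(t_0,\infty)$ and $\int d_i=0$. Hence $|\int d_i\phi_i|\le2\int_0^{t_0}|d_i|$, which is summable. Passing to the limit from finitely many points, $\E\Phi$ is absolutely continuous in $z$, with
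\begin{equation}\label{deriv}
\frac{d}{dz}\E\Phi=\sum_i\int d_i\phi_i .
\end{equation}
Since $\Phi$ ignores the labels, $\E[\Phi\mid X_i=x,X_j=y]$ is symmetric in $(x,y)$. This means that, for $i\ne j$,
\[
R_{ij}(x,y):=\phi_i(x)-\phi_i(y)-\phi_j(x)+\phi_j(y)=\phi_{ij}(y,x)-\phi_{ij}(x,y).
\]
As $R_{ii}=0$, the quantities
\[
\CE_k=\sum_{i\in I_k}\sum_j\iint R_{ij}(x,y)^2\min\{f_i(x)f_j(y),f_i(y)f_j(x)\}\,dx\,dy
\]
satisfy $\sum_k\CE_k\le8$. We use this to show that, up to constants, all the $\phi_i$ are close to a single function $\Psi$.

\smallskip
\emph{Step 2: the common part.} Put $\psi_l=n_l^{-1}\sum_{j\in I_l}\phi_j$. On $W_l$ let $\Psi$ be $\psi_l$ plus a constant. We choose the constants so that $\Psi$ vanishes near infinity and
\begin{equation}\label{Psi}
\av\Psi_l-\av\Psi_{l-1}=\av{\psi_l}_l-\av{\psi_l}_{l-1}\qquad(l\ge1).
\end{equation}
This is possible because the $\psi_l$ are constant on $(t_0,\infty)$. Let $v_l=\sum_{j\in I_l}\E\phi_j(X_j)^2$. By \eqref{dens}, both $\av{\psi_l^2}_l$ and $\av{\psi_l^2}_{l-1}$ are $\lesssim v_l/n_l$. Summing \eqref{Psi} from infinity and using \eqref{geom}, we get
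\[
\big(n_l\av{\Psi^2}_l\big)^{1/2}\lesssim\sum_{m\ge l}q^{(m-l)/2}v_m^{1/2}.
\]
As $\sum_lv_l\le1$, Young's inequality gives $\sum_ln_l\av{\Psi^2}_l\lesssim1$. By \eqref{geom} and \eqref{dens}, $F+F'\lesssim2^{-l}n_l$ on $W_l$. Therefore
\begin{equation}\label{common}
\Big|\sum_i\int d_i\Psi\Big|=\Big|\int(F'-F)\Psi\Big|\le\Big(2D\int(F+F')\Psi^2\Big)^{1/2}\lesssim1 .
\end{equation}

\smallskip
\emph{Step 3: the remainder.} For $i\in I_k$ put $r_i=\phi_i-\Psi-\av{\phi_i-\Psi}_k$, and let $\bar r_l=n_l^{-1}\sum_{j\in I_l}r_j$. Then $\av{r_i}_k=0$, $\bar r_l=0$ on $W_l$, and $\av{\bar r_l}_{l-1}=0$ by \eqref{Psi}. The definition of $R_{ij}$ is unchanged if $\phi$ is replaced by $r$. So, for $x\in W_l$, the mean of $R_{ij}(x,y)$ over $j\in I_l$ and $y\in W_m$ is $r_i(x)-\av{r_i}_m+\av{\bar r_l}_m$. If $m\le\min(k,l)$, then by \eqref{dens} the minimum in $\CE_k$ is $\gtrsim2^{-l}f_i(x)$ for such $j,x,y$. Jensen's inequality yields
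\begin{equation}\label{jensen}
\sum_{i\in I_k}\int_{W_l}\big(r_i-\av{r_i}_m+\av{\bar r_l}_m\big)^2f_i\lesssim2^{l-m}\frac{\CE_k}{n_l},\qquad 0\le m\le\min(k,l).
\end{equation}

Let $l\le k$. Taking $m=l$ and, if $l\ge1$, $m=l-1$, we see that
\[
\sum_{i\in I_k}\av{(r_i-\av{r_i}_l)^2}_l\qquad\text{and}\qquad\sum_{i\in I_k}(\av{r_i}_l-\av{r_i}_{l-1})^2
\]
are both $\lesssim2^{k-l}\CE_k/n_l$. This bound decreases geometrically in $l$. Telescoping from $\av{r_i}_k=0$ and using Minkowski's inequality, we obtain
\begin{equation}\label{left}
\sum_{i\in I_k}\av{r_i^2}_l\lesssim2^{k-l}\CE_k/n_l\qquad(l\le k).
\end{equation}
For $l>k$ take $m=k$ in \eqref{jensen}. By \eqref{left} with $k$ and $l$ exchanged, $n_k\av{\bar r_l}_k^2\lesssim2^{l-k}\CE_l/n_l$. In both cases we arrive at
\[
\sum_{i\in I_k}\int_{W_l}r_i^2f_i\lesssim2^{(l-k)_+}\,\frac{\CE_k+\CE_l}{n_l}.
\]
Now the Cauchy--Schwarz inequality, \eqref{dens}, \eqref{geom} and Lemma \ref{tauber} give
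\[
\sqrt{z(1-z)}\sum_i\int|d_ir_i|\lesssim\sum_{k,l}\theta_k(\CE_k+\CE_l)^{1/2}q^{|k-l|/2}\lesssim\Big(\sum_k\theta_k^2\sum_k\CE_k\Big)^{1/2}\lesssim1 .
\]
Together with \eqref{common}, this bounds \eqref{deriv} by $C(z(1-z))^{-1/2}$. The bound is integrable and does not depend on $\Phi$ or $t_0$, which proves the continuity of $P_z$.
\end{proof}

\subsection{The dichotomy}
Call $\mu$ \emph{regular} if either $c>0$, or $c=0$ and $\alpha$ is regularly varying with index in $(0,1)$.

\begin{thm}\label{main}
Let $0\le\sigma<1$ and let $\mu,\mu'$ be regular. Then
\[
\Q_{\sigma,\mu}\approx\Q_{\sigma,\mu'}\ \text{ if }D_\sigma(\mu,\mu')<\infty,\qquad\Q_{\sigma,\mu}\perp\Q_{\sigma,\mu'}\ \text{ if }D_\sigma(\mu,\mu')=\infty .
\]
\end{thm}

\begin{proof}
The second statement is Lemma \ref{sing}. If $D<\infty$, then $c=c'$, because $F(t)\to cg(0)$. For $c>0$, Proposition \ref{poisson} and (A4) give $\zeta_\mu\approx\zeta_{\mu'}$. For $c=0$, delete the first atom of $\mu$ and of $\mu'$ and apply Proposition \ref{atomic}. In both cases Proposition \ref{rep}(ii) concludes the proof.
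\end{proof}

For $\sigma=0$ the theorem compares the partitions generated by Dirichlet processes with parameter measures $\mu$ and $\mu'$, and $F_\mu(t)=c+\sum_i\lambda_ie^{-\lambda_it}$. The next statement covers the Pitman--Yor and normalized generalized gamma processes.

\begin{corollary}\label{PYcor}
Let $H,H'$ be regular and let $\gamma,\gamma'$ have strictly positive densities. Then $\Q_{\sigma,\gamma,H}\approx\Q_{\sigma,\gamma',H'}$ if $D_\sigma(H,rH')<\infty$ for some $r>0$. Otherwise the two laws are singular.
\end{corollary}

\begin{proof}
A change of variable gives $D_\sigma(sH,srH')=D_\sigma(H,rH')$, and the first claim follows by mixing over $s$. In the other case $\Q_{\sigma,sH}\perp\Q_{\sigma,s'H'}$ for all $s,s'$. The functions $\Lambda_H$ and $\Lambda_{H'}$ are regularly varying with indices $\beta,\beta'\in(0,1]$. By Corollary \ref{lln}, $Y=\lim_tN(t)/\Lambda_H(t)$ equals $s^\beta$ under $\Q_{\sigma,sH}$. If $\Lambda_{H'}/\Lambda_H$ has a limit in $(0,\infty)$, Lemma \ref{mix} applies. If not, the event that $Y$ exists in $(0,\infty)$ separates the two laws.
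\end{proof}

\begin{rem}
Some regularity is needed when $c=0$. For $\lambda_i=e^{-i^2}$ and $\lambda_i'=\lambda_{i+1}$ one has $D\le1$. Yet the proof of Proposition \ref{rep} shows that the $i$-th point of $\tilde\zeta$ is $\exp(i^2+o(i))$ in one model and $\exp((i+1)^2+o(i))$ in the other.
\end{rem}

A larger discount reveals strictly more about the base measure.

\begin{proposition}\label{phase}
$D_\sigma(\mu,\mu')$ is nondecreasing in $\sigma$. For every $\sigma^*\in(0,1)$ there are $\mu,\mu'$ with $c=c'=1$ such that $\Q_{\sigma,\mu}\approx\Q_{\sigma,\mu'}$ for $\sigma<\sigma^*$ and $\Q_{\sigma,\mu}\perp\Q_{\sigma,\mu'}$ for $\sigma\ge\sigma^*$.
\end{proposition}

\begin{proof}
Let $0\le\tau<\sigma$. By \eqref{mellin}, $M_\tau$ has the law of $M_\sigma Y$, with $Y=M_{\tau/\sigma}^\sigma$ independent of $M_\sigma$. So passing from $\sigma$ to $\tau$ replaces $F(t)$ by $\E[Y^{-1}F(t/Y)]$. Monotonicity follows from Jensen's inequality for $(\sqrt x-\sqrt y)^2$.

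Let $b=1/(2\pi(1-\sigma^*))$, and for $x\ge0$ put
\[
L(x)=\int_0^xe^{3v/4}dv,\qquad L'(x)=\int_0^xe^{3v/4}\big(1+\cos(bv^2/2)\big)dv .
\]
Define summable sequences by $L(-\log\lambda_i)=L'(-\log\lambda'_i)=i$. By monotonicity we may take $\sigma>0$. As $c=c'=1$, $D$ is finite exactly when $F'-F\in L^2$, that is, when
\[
e^{x/2}(F'-F)(e^x)=\int_0^\infty k(x-v)e^{-v/2}\,d\big(\lfloor L'\rfloor-\lfloor L\rfloor\big)(v),\qquad k(x)=e^{x/2}g(e^x),
\]
is in $L^2(\mathbb R)$. Since $k,\dot k\in L^2$, integration by parts shows that dropping the integer parts changes this by an $L^2$ function. Extending the resulting integral to $v<0$ does so too. Thus $D<\infty$ if and only if $k*u\in L^2$, where $u(v)=e^{v/4}\cos(bv^2/2)$. The convolution converges absolutely because $\int k(x)e^{-x/4}dx<\infty$.

Let $\nu_\eps$ be the centred normal density of variance $\eps$. Gaussian integration shows that $u*\nu_\eps$ is integrable, with Fourier transform $\frac12(U_++U_-)\hat\nu_\eps$, where
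\[
U_\pm(y)=\sqrt{\frac{2\pi}{\mp\ii b}}\,\exp\frac{(1/4-\ii y)^2}{\mp2\ii b},\qquad|U_\pm(y)|=\sqrt{2\pi/b}\;e^{\pm y/(4b)} .
\]
Apply Plancherel's theorem to $k*u*\nu_\eps$ and let $\eps\downarrow0$, using Young's inequality and Fatou's lemma on one side and monotone convergence on the other. We find that $k*u\in L^2$ if and only if $\int|\hat k(y)|^2e^{|y|/(2b)}dy<\infty$. By \eqref{mellin} and Stirling's formula, for large $|y|$,
\[
|\hat k(y)|^2e^{|y|/(2b)}=\Big|\frac{\Gamma(1/2-\ii y)}{\Gamma(1-\sigma/2-\ii\sigma y)}\Big|^2e^{\pi(1-\sigma^*)|y|}\asymp|y|^{\sigma-1}e^{\pi(\sigma-\sigma^*)|y|}.
\]
This is integrable exactly when $\sigma<\sigma^*$, and Theorem \ref{main} applies.
\end{proof}

\section{Comparison with Gibbs-type partitions}

We now ask whether the presence of atoms can be detected at all, when the competing model has a diffuse base measure and arbitrary Gibbs-type weights. If $H$ is supported by finitely many points, $\tilde\Pi$ has finitely many blocks, and we exclude this case. In this section $\Lambda=\Lambda_H$ and $\alpha(x)=\#\{i:\bar a_i\ge1/x\}$.

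For $a=1$ the frequencies of $\tilde\Pi$ can decay like those of a Gibbs-type partition with a smaller discount. The two are then distinguished by their fluctuations.

\begin{lemma}\label{fluct}
Let $a=1$ and $0\le\sigma'<\sigma<1$. Suppose that, for some $C>0$, $\Lambda(t)\sim Ct^{\sigma'/\sigma}$ if $\sigma'>0$ and $\Lambda(t)\sim C\log t$ if $\sigma'=0$. Then $\Q_{\sigma,\gamma,H}\perp\int\G_{\sigma',s'}\,\gamma'(ds')$ for all $\gamma,\gamma'$.
\end{lemma}

\begin{proof}
Encode the frequencies of both partitions by $\varphi_\sigma$. By Proposition \ref{rep}(i), as far as almost sure tail events are concerned, we may replace $\Q_{\sigma,sH}$ by $\zeta_{sH}$ and $\G_{\sigma',s'}$ by a Poisson process $\pi$. For $t\ge1$ the mean function $\Lambda_\pi(t)$ of $\pi$ is a constant multiple of $s't^{\sigma'/\sigma}$, or of $s'\log t$ if $\sigma'=0$. For $\zeta_{sH}$, the count $N(t)$ has mean $\Lambda(st)$ and variance $V(st)$, where
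\[
V(t)=\sum_i\P\{M\le\bar a_it<M^*\}
\]
and $M^*$ is an independent copy of $M$. Note that
\begin{equation}\label{deficit}
\Lambda(t)-V(t)=\sum_i\P\{M\le\bar a_it\}^2\ge\P\{M\le1\}^2\alpha(t).
\end{equation}

Let $\sigma'>0$ and $\beta=\sigma'/\sigma$. By Lemma \ref{mix} with $Y=\lim_tN(t)/t^\beta$, it suffices to separate $\zeta_{sH}$ from $\pi$ by a tail event for fixed $s,s'$. Suppose that this is impossible. Both processes are tail trivial, so they agree on all tail events, and in particular $\Lambda_\pi(t)\sim\Lambda(st)$. By reverse martingale convergence, the total variation distance between their restrictions to $(t_0,\infty)$ tends to $0$ as $t_0\to\infty$. Hence $(N(t)-\Lambda_\pi(t))/\sqrt{\Lambda_\pi(t)}$ is asymptotically standard normal for $\zeta_{sH}$, as it is for $\pi$. The variance is lower semicontinuous under weak convergence, so $\liminf_tV(t)/\Lambda(t)\ge1$. By \eqref{deficit}, $\alpha(t)=o(t^\beta)$. Since $\E M^{-\beta}<\infty$, this gives $\Lambda(t)=\E\alpha(t/M)=o(t^\beta)$, a contradiction.

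Let $\sigma'=0$ and consider the tail event
\[
B=\Big\{2^{-5k/4}\int_{2^k}^{2^{k+1}}|N(e^u)-\Lambda(e^u)|\,du\to0\Big\}.
\]
By \eqref{deficit}, $\alpha(t)=O(\log(2+t))$. Therefore, for each $s$ and as $x\to\infty$,
\begin{gather*}
\int_0^xV(se^u)\,du\le\E\big[\,|\log(M^*/M)|\,\alpha(se^x/M)\big]=O(x),\\
\int_0^x|\Lambda(se^u)-\Lambda(e^u)|\,du\le|\log s|\,\Lambda((1+s)e^x)=O(x).
\end{gather*}
So for $\zeta_{sH}$ the integral in $B$ has mean $O(2^k)$, and $B$ holds a.s. On $B$, the fraction of $u\in[2^k,2^{k+1}]$ with $|N(e^u)-\Lambda(e^u)|\le u^{1/4}$ tends to $1$. For $\pi$ the mean of this fraction tends to $0$, because $N(e^u)$ is Poisson with mean proportional to $u$. Thus $B$ has probability one for every $s$ and zero for every $s'$, and it separates the mixtures.
\end{proof}

\begin{thm}\label{gibbs}
Let $0\le\sigma<1$, let $\gamma$ be any probability on $(0,\infty)$, and let $H$ in \eqref{H} not be supported by finitely many points.
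\begin{itemize}
\item[(i)] If $a<1$ and $\sum_ii\,\bar a_i<\infty$, then $\Q_{\sigma,\gamma,H}\approx\int\G_{\sigma,(1-a)s}\,\gamma(ds)$.
\item[(ii)] If $a=1$ or $\sum_ii\,\bar a_i=\infty$, then $\Q_{\sigma,\gamma,H}$ is singular to the law of every Gibbs-type partition.
\end{itemize}
\end{thm}

\begin{proof}
Let $a<1$. The function $F_{s'H^c}$ is the constant $s'g(0)$, while $F_{sH}$ is bounded and tends to $s(1-a)g(0)$. So $D_\sigma(sH,s'H^c)$ is finite if and only if $s'=(1-a)s$ and $\sum_ih_i\in L^2$. For $i\le j$,
\[
\lambda_j\Big(\min_{[0,1]}g\Big)^2\le\int h_ih_j=\lambda_j\int g(u)\,g(u\lambda_j/\lambda_i)\,du\le\lambda_j\sup g .
\]
Hence $\int(\sum_ih_i)^2\asymp\sum_j(2j-1)\lambda_j$. If this series converges, Theorem \ref{main} and mixing over $s$ give (i). If it diverges, Lemma \ref{sing} and Lemma \ref{mix}, with $Y=\lim_tN(t)/t$, show that $\Q_{\sigma,\gamma,H}$ is singular to every mixture of the $\G_{\sigma,s'}$.

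To finish (ii), note that $\tilde\Pi$ has infinitely many blocks of positive frequency. By (A1) it is enough to consider mixtures of $\G_{\sigma',s'}$ with $\sigma'\in[0,1)$ fixed. By Corollary \ref{lln}, the number of frequencies of size at least $x$ is asymptotic, as $x\downarrow0$, to $\Lambda(s\varphi_\sigma(x))$ under $\Q_{\sigma,sH}$, and to a positive multiple of $\varphi_{\sigma'}(x)$ under $\G_{\sigma',s'}$. The two mixtures are therefore singular unless $\Lambda(s\varphi_\sigma(x))/\varphi_{\sigma'}(x)$ has a limit in $(0,\infty)$ for some $s$. Recall that $\Lambda(t)/t\to(1-a)g(0)$. For $a<1$ such a limit forces $\sigma'=\sigma$, which has been treated. For $a=1$ it forces the hypotheses of Lemma \ref{fluct}.
\end{proof}

\begin{corollary}\label{last}
Let $a<1$. For the Pitman--Yor process with $0<\sigma<1$, one has $\tilde\Pi\approx\Pi$ if $\sum_ii\,\bar a_i<\infty$, and $\tilde\Pi\perp\Pi$ otherwise. For the Dirichlet process with total mass $\theta$, the same holds with $\Pi$ replaced by an Ewens partition of parameter $(1-a)\theta$.
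\end{corollary}

\begin{proof}
By (A1), $\gamma$ is equivalent to its dilations in the first case, and $\gamma=\delta_\theta$ in the second.
\end{proof}

\begin{rem}
Let $a<1$ and $\alpha(x)\asymp x^{\sigma_0}$ with $0<\sigma_0<1$. The atoms are detectable exactly when $\sigma_0\ge1/2$, although the limits in \citet{BL} do not depend on $\sigma_0$. For $\sigma_0<1/2$, and for every spike and slab base measure, Corollary \ref{last} transfers all almost sure results on Pitman--Yor partitions to $\tilde\Pi$. An example is the law of the iterated logarithm of \citet{BF} for the number of blocks.
\end{rem}

\begin{rem}
Let $\Pi$ be Pitman--Yor $(\sigma,\theta)$ and let $H$ be random, with Poisson--Dirichlet $(\sigma_0,\theta/\sigma)$ atoms. Then $\tilde\Pi$ is exactly Pitman--Yor $(\sigma\sigma_0,\theta)$ \citep{Pit99}. By Theorem \ref{gibbs}(ii), its conditional law given $H$ is singular to this law for every realization of $H$.
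\end{rem}

\appendix
\section{}

\subsection{Known facts}
\begin{itemize}
\item[(A1)] \citep[Theorem 12]{GP}. The law of a Gibbs-type partition is a convex combination of a mixture $\int\G_{\sigma,s}\,\gamma(ds)$, with $0\le\sigma<1$, and a law carried by the partitions with finitely many blocks and the partition into singletons. The Dirichlet process has $\sigma=0$ and $\gamma=\delta_\theta$. The Pitman--Yor process has $\gamma(ds)\propto s^{\theta/\sigma}g_\sigma(s)\,ds$ \citep[Sections 5--6]{Pit03}.

\item[(A2)] \citep[Lemmas 1--2]{Pit03}. Let $J$ be a Poisson process of intensity $s\rho_\sigma$, whose sum $T$ has the positive density $f$. Under $\G_{\sigma,s}$, a size-biased pick from the frequencies has density $sx\rho_\sigma(x)f(1-x)/f(1)$ on $(0,1)$. Given that it equals $x$, the other frequencies are distributed as $J$ given $T=1-x$.

\item[(A3)] The density $g$ is smooth and strictly positive on $[0,\infty)$, it decreases faster than any power together with its derivatives, and
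\[
(g(t)+t\dot g(t))^2\le C(1+t)^{-2}g(t).
\]
This is clear for $\sigma=0$. For $\sigma>0$, $g(t)=\sigma^{-1}t^{-1-1/\sigma}f(t^{-1/\sigma})$, where the stable density $f$ is smooth on $\mathbb R$ and positive exactly on $(0,\infty)$. The series (52) of \citet{Pit03} gives smoothness at $0$ and $g(0)=1/\Gamma(1-\sigma)$. The displayed bound follows by applying Glaeser's inequality $\dot u^2\le2u\sup|\ddot u|$, valid for nonnegative $u\in C^2(\mathbb R)$, to $u(t)=t^4g(t)\mathbf 1\{t>0\}$.

\item[(A4)] (\citealp{Takahashi}; \citealp[Theorem 5.6]{Leskela}). Poisson processes with strictly positive, locally integrable intensities $F,F'$ are equivalent if $\int(\sqrt F-\sqrt{F'})^2<\infty$.
\end{itemize}

\subsection{Two lemmas on singularity}
The first lemma adapts the zero--one argument of \citet[Proposition 1.5]{PS}.

\begin{lemma}\label{zeroone}
Let $\zeta=\sum_{i\ge1}\delta_{X_i}$ and $\zeta'=\sum_{i\ge1}\delta_{X_i'}$ be locally finite, each made of independent points with strictly positive densities on $(0,\infty)$. Then $\zeta\approx\zeta'$ or $\zeta\perp\zeta'$.
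\end{lemma}

\begin{proof}
By symmetry, suppose that $\P\{\zeta'\in B\}=0<\P\{\zeta\in B\}$. Let $B^*$ be the set of configurations that can be brought into $B$ by moving finitely many points, for a set of new positions of positive Lebesgue measure. There are countably many finite sets of indices, so $\P\{\zeta'\in B^*\}=0$ by Fubini's theorem. Let $B_n$ be the event that $\zeta$ can be brought into $B$ in this sense by moving $X_1,\dots,X_n$. It depends only on $(X_i)_{i>n}$, and it contains $\{\zeta\in B\}$ up to a null set. By Kolmogorov's law $\limsup_nB_n$ has probability one, and so $\P\{\zeta\in B^*\}=1$.
\end{proof}

\begin{lemma}\label{mix}
Let $Q_s$ and $Q'_s$, $s>0$, be probability kernels to a standard Borel space, with $Q_s\perp Q'_{s'}$ for all $s,s'$. Suppose that a statistic $Y$ equals $y(s)$ a.s.\ under $Q_s$ and $y'(s)$ a.s.\ under $Q_s'$, where $y$ and $y'$ are strictly increasing. Then every mixture of the $Q_s$ is singular to every mixture of the $Q_s'$.
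\end{lemma}

\begin{proof}
The kernels are the conditional laws of the two mixtures given $Y$. If the mixtures were not singular, some probability $R$ would be absolutely continuous with respect to both. For $R$-almost every value of $Y$, the conditional law of $R$ would then be absolutely continuous with respect to some $Q_s$ and some $Q'_{s'}$, which is impossible.
\end{proof}

\end{document}
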